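# False generalizations in projective simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A projective simulation agent generalizes by means of wildcard clips, each of which stands for a class of stimuli and learns a response to it. Here we ask whether these responses are the right ones. We consider the undamped agent with the linear transition rule and a complete wildcard network. Its stimuli are independent and never repeat, every combination of the finite categories occurs, and every class has a unique best response. We prove that each wildcard clip almost surely settles on one action, and we determine exactly which systems of rules arise with positive probability. They may contain false rules, which survive because specific clips pass favorable cases on to general ones. Every task with a nonconstant correct action admits false rules once enough irrelevant categories are added. One further irrelevant category with $m$ equiprobable values then causes a permanent loss of performance, bounded below independently of $m$, with probability exponentially close to one. In the limit the wildcard network does at least as well as the best constant action. This bound is sharp: there are tasks in which the network could be almost always right, yet with positive probability ends arbitrarily close to chance. Rewarding only the edge that leaves the first wildcard clip of each walk removes all false rules.

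## Introduction

A rule of thumb is usually judged by how well it works when it is used. This can mislead, because we also choose when to use it. Consider a driver who has adopted the default "when in doubt, turn left". Suppose the driver falls back on this default not only when in doubt, but also whenever a sign points left. The default then collects a fine record, even in a town where most correct turns are to the right. The rule is false, and experience keeps confirming it.

Of an agent that learns general rules we may therefore ask: (a) whether its rules *settle*; (b) whether they are *true*, in the sense of prescribing the best action for the class of stimuli they cover; (c) whether they are *robust* to irrelevant information; and (d) how much it can *lose* when they are not.

Projective simulation (PS) is a model of learning in which an agent deliberates by a random walk on a network of clips, and strengthens the walks that are rewarded [1]. Melnikov, Makmal, Dunjko and Briegel [2] equipped it with wildcard clips, which ignore some categories of a percept. They showed that the resulting agent learns in the "neverending-color" scenario, where no percept is seen twice, and that irrelevant categories improve its performance there. In that scenario, however, each wildcard clip either determines the correct action or leaves all actions equally good. No clip has to weigh conflicting evidence, so questions (b)–(d) do not arise.

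Convergence of PS has since been proved for a modified two-layered agent in a class of Markov decision processes [3], and a three-layered agent has been studied numerically [4]. The closest rigorous work that we know concerns other networks of urns. For signaling games [5], Hu, Skyrms and Tarrès [6] proved that the payoff converges and that a class of configurations, some suboptimal, is reached with positive probability. For walks from one source that are rewarded according to their length, Figueiredo and Garetto [7] showed that only shortest paths survive. The idea that selected experience can sustain a wrong belief is familiar from self-confirming and valuation equilibria [8,9], and has recently been studied for learned representations [10]. Classifier systems suffer from the related problem of strong overgeneral rules [11]. None of these results determines what the wildcard network learns.

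In this work we answer the four questions for the undamped agent of Ref. [2], with a complete network, in every never-repeating task with independent percepts, full support and no ties. The rules always settle, and the possible outcomes are exactly those that a simple static condition allows (Theorem 1). False rules appear already in the neverending-color scenario once the arrows are slightly biased. With two arrows of frequencies 60% and 40%, at least $3/14$ of all agents acquire one in the limit of large rewards (Proposition 1). Irrelevant categories can make a permanent loss all but certain (Theorem 2). In the worst case, which has positive but possibly very small probability, essentially the whole benefit of generalization is lost (Theorem 3).

## Results

We first describe the model and illustrate a false generalization in a small example. We then determine the possible limits and derive explicit criteria for them. Next we study many categories and the worst case. Finally, we give a learning rule that avoids the problem.

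### The PS model with wildcard clips

A percept has $K=d+1$ categories, where $d\ge1$. One of them, the color, takes a new value at every step. The others form a string $x\in X_1\times\dots\times X_d$, where each $X_i$ is finite and has at least two elements. The strings are drawn independently from a distribution $\mu$ of full support. The correct action is $f(x)\in A=\{1,\dots,n\}$, where $n\geq2$, and it earns a reward $\lambda>0$. Other actions earn nothing. We call $(\mu,f)$ a *task*, and write $p_a$ for the probability that $a$ is correct.

The wildcard clips form the set $V=\prod_i(X_i\cup\{\#\})$. Their color is always the wildcard $\#$, and we omit it. We write $u<v$ if $v$ arises from $u$ by replacing one or more values with $\#$. Each $u\in V$ has an edge to every $v>u$ and to every action. As in the analysis of the learning curve in Ref. [2], all these clips are present from the start.

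Every edge $e$ has a weight $h_e$, initially 1. From a clip $v$ the walk takes the outgoing edge $e$ with probability $\pi_e=h_e/H_v$, where $H_v$ is the total weight leaving $v$. We call any such family $\pi$ of transition probabilities a *routing*. After a correct action, $\lambda$ is added to every traversed edge. There is no damping and no glow.

Since every percept clip is new, the first hop is uniform over the $n$ actions and the $2^d$ matching wildcard clips. A hop straight to an action has no effect on the future, so the time $t$ will count only the other steps. In such a step, the probability that the walk *enters* at $v$ and that $a$ is correct equals

$$w(v,a)=2^{-d}\,\mu\{x:\ x\text{ matches }v,\ f(x)=a\}.$$

Let $Q_z(a)$ be the probability that a walk from $z$ ends in $a$; for an action $z$ this is 1 if $z=a$ and 0 otherwise. The performance of the wildcard network, and the agent's overall success probability, are

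$$\mathcal W=\sum_{v,a}w(v,a)Q_v(a),\qquad \mathcal E=\frac{1+2^d\,\mathcal W}{n+2^d}.$$

### True and false generalizations

A task is *tie-free* if, for each $v$, a unique action $g^*(v)$ maximizes $w(v,\cdot)$. For given $f$ this excludes only finitely many hyperplanes of distributions $\mu$. The best performance over all routings is

$$\mathcal W^*=\sum_v w(v,g^*(v)).$$

A *rule book* is a map $g:V\to A$, extended to actions by $g(a)=a$. Its rule at $v$ is *false* if $g(v)\ne g^*(v)$.

A clip is trained on all walks that visit it, including those that entered elsewhere. The probability that a walk visits $v$ and that $a$ is correct is the *traffic*

$$I_v(a)=w(v,a)+\sum_{u<v}\pi_{uv}I_u(a).\tag{1}$$

**Definition.** A routing *follows* $g$ if $\pi_{vz}>0$ implies $g(z)=g(v)$. It *confirms* $g$ if, in addition, $I_v(g(v))>I_v(b)$ for all $v$ and all $b\neq g(v)$.

For a routing that follows $g$, the *margins* $M_v(b)=I_v(g(v))-I_v(b)$ satisfy

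$$M_v(b)=w(v,g(v))-w(v,b)+\sum_{u<v:\ g(u)=g(v)}\pi_{uv}M_u(b).\tag{2}$$

### Analytic results

#### A simple example

Take the neverending-color scenario with two arrows, shown with probabilities $p_1>p_2$. There are two arrow clips $u_1,u_2$ and the full wildcard clip $o$. The nonzero entry probabilities are $w(u_a,a)=w(o,a)=p_a/2$. The true rule at $o$ is thus action 1.

Now consider the routing

$$u_1\to1,\qquad u_2\to o\to2.\tag{3}$$

The clip $u_2$ is always rewarded, so nothing discourages its detour through $o$. Because of the detour, $o$ has traffic $I_o(2)=p_2$ and $I_o(1)=p_1/2$. If $2p_2>p_1$, the routing confirms the false rule at $o$, just as for the driver. For $p_1=0.6$ the performance is $0.7$ instead of $0.8$. We show next that the agent can stay in such a state forever.

#### Analytical analysis: limiting rules

**Theorem 1.** *For every tie-free task and every $\lambda>0$ the following hold.*

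*(a) Almost surely, $\pi^t$ converges to a routing that follows a random rule book $g_\infty$.*

*(b) A rule book $g$ satisfies $\mathbb P(g_\infty=g)>0$ if and only if some routing confirms $g$.*

*(c) Almost surely, $\mathcal W^t\to\mathcal W^\infty=\sum_v w(v,g_\infty(v))\ge\max_a p_a$.*

For an edge $e=(v,z)$, let $\xi_e$ indicate that $e$ is rewarded in the current step, and let $\xi_v$ indicate that some edge leaving $v$ is. Given the past, their means are $\pi_eG_e$ and $R_v$, where

$$G_e=\sum_aI_v(a)Q_z(a),\qquad R_v=\sum_aI_v(a)Q_v(a).$$

The update rule gives exactly

$$\Delta\pi_e=\kappa_v(\xi_e-\pi_e\xi_v),\qquad \kappa_v=\frac{\lambda}{H_v+\lambda},\tag{4}$$

so $\pi_e$ has drift $\kappa_v\pi_e(G_e-R_v)$. The sum $\sum_t\kappa_v^2\xi_v$ is at most $\sum_{j\ge0}\lambda^2/(1+j\lambda)^2$. Hence the martingale part of $\pi_e^t$ is bounded in $L^2$ and converges. The strong law for martingales also gives

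$$H_v^t=\lambda\sum_{s<t}R_v^s+o(t).\tag{5}$$

Once an action $g(v)$ has been chosen for $v$, we write $\varepsilon_v=1-Q_v(g(v))$, and $\varepsilon_e=1-Q_z(g(v))$ for $e=(v,z)$. Summing over the edges that leave $v$, we have $\sum_e\pi_e\varepsilon_e=\varepsilon_v$. Since $0\le I_v\le1$,

$$|G_e-I_v(g(v))|\le\varepsilon_e,\qquad |R_v-I_v(g(v))|\le\varepsilon_v,\qquad \sum_e\pi_e|G_e-R_v|\le2\varepsilon_v.\tag{6}$$

The next lemma is a standard comparison of logarithms for urns; see Ref. [12] for arguments of this kind.

**Lemma 1.** *Almost surely, for every edge $e$ leaving $v$,*

$$\log\pi_e^t=\lambda\sum_{s<t}\frac{G_e^s-R_v^s}{H_v^s}+O(1).$$

*Proof.* The sum $\sum_{s<t}\lambda\xi_e^s/h_e^s$ is an initial segment of $\sum_j\lambda/(h_e^0+j\lambda)$, and differs from $\log h_e^t$ by a bounded amount. Its terms have conditional means $\lambda G_e^s/H_v^s$, and the sum of their squares is bounded by a constant. Subtracting the means therefore leaves a convergent martingale, so

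$$\log h_e^t=\lambda\sum_{s<t}G_e^s/H_v^s+O(1).$$

In the same way, $\log H_v^t=\lambda\sum_{s<t}R_v^s/H_v^s+O(1)$. Subtract the two. ∎

*Proof of Theorem 1(a).* Fix a realization on which the almost sure statements above hold. We go through the clips from specific to general. We show that each $v$ has an action $g(v)$, with $w(v,g(v))>0$, such that

1. $\sum_t\varepsilon_v^t/t<\infty$;
2. $\liminf_t H_v^t/t>0$;
3. $\pi_e^t$ converges for every edge $e$ leaving $v$.

Assume this for all $u<v$. To prove (1) we distinguish two cases.

Suppose first that $\lim\pi_{uv}^t>0$ for some $u<v$. Put $g(v)=g(u)$. Then $w(v,g(v))\ge w(u,g(u))>0$. Moreover $\varepsilon_u\ge\pi_{uv}\varepsilon_v$, so $v$ inherits property (1) from $u$.

Otherwise $I_v^t\to w(v,\cdot)$ by Eq. (1). Put $g(v)=g^*(v)$. As there is no tie, the direct edge $e=(v,g(v))$ satisfies $G_e-R_v\ge\delta\varepsilon_v$ for some $\delta>0$ and all large $t$. Since $\log\pi_e\le0$, Lemma 1 gives $\sum_t\varepsilon_v^t/H_v^t<\infty$. Property (1) follows because $H_v^t\le H_v^0+\lambda t$.

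In both cases, Kronecker's lemma gives $t^{-1}\sum_{s<t}\varepsilon_v^s\to0$. Together with $R_v\ge w(v,g(v))(1-\varepsilon_v)$ and Eq. (5), this proves property (2). By Eq. (6), the drift of each $\pi_e$ is then $O(\varepsilon_v^t/t)$, which is summable. This proves property (3).

All transition probabilities thus converge, and so do all $Q_v$. Property (1) forces $\varepsilon_v^t\to0$. An edge $(v,z)$ with positive limiting probability must therefore have $g(z)=g(v)$. ∎

*Proof of (c), and of necessity in (b).* Write $g=g_\infty$, and let $\pi$ be the limiting routing. For a direct edge $e=(v,b)$ with $b\neq g(v)$, the difference $G_e^t-R_v^t$ tends to $-M_v(b)$. Since $\sum_t1/H_v^t=\infty$, a negative margin would give $\log\pi_e^t\to\infty$ in Lemma 1. Hence all margins of $\pi$ are nonnegative. Every walk leaves the wildcard network exactly once, so for each action $b$,

$$\mathcal W^\infty=\sum_v\pi_{v,g(v)}I_v(g(v))\ge\sum_v\pi_{v,g(v)}I_v(b)=p_b.$$

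This proves (c).

For the edge $e=(v,g(v))$ we have $|G_e-R_v|\le\varepsilon_v$. Properties (1) and (2) and Lemma 1 therefore show that $\pi_{v,g(v)}>0$ for every $v$.

Call $u$ *basic* if no $u'<u$ has $g(u')=g(u)$. The traffic of a basic clip is $w(u,\cdot)$, so its margins are strictly positive, because there are no ties. For each non-basic $v$, choose a basic $u<v$ with $g(u)=g(v)$, and move a small probability from the edge $(u,g(u))$ to the edge $(u,v)$. No transition probability between wildcard clips decreases. By induction in Eq. (2), no margin decreases, and every margin of a non-basic clip strictly increases. The new routing confirms $g$. ∎

#### Analytical analysis: lock-in

It remains to show that every confirmed rule book can be reached. We prove a local version, which holds whatever the rest of the network does. A set $D\subseteq V$ is *down-closed* if $u<v\in D$ implies $u\in D$. Only walks that enter in such a set can visit it.

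**Lemma 2.** *In a tie-free task, let $D$ be nonempty and down-closed. Let $\pi^*$ be a routing of the clips of $D$ that uses only edges into $D\cup A$ and confirms a rule book $g$ on $D$. Then there is a submartingale $Z^t\in[0,1]$ with the following properties.*

- *It changes only in steps that enter in $D$.*
- *Almost surely, $\lim Z^t>0$ implies $g_\infty=g$ on $D$.*
- *Its initial value is positive, and depends only on $\lambda$, $g$, $\pi^*$, the edges leaving clips of $D$, and the ratios of the $w(v,a)$ with $v\in D$.*

*Proof.* Let $s$ count the steps that enter in $D$. In this proof $I_v$, $G_e$, $R_v$ and all drifts are conditional on such a step, and $\pi$ denotes the routing of the clips of $D$.

Call an edge $(v,z)$ with $v\in D$ *good* if $z\in D\cup A$ and $g(z)=g(v)$, and *bad* otherwise. Set

$$\beta=\sum_{e\text{ bad}}\pi_e,\qquad B=\sum_{e\text{ bad}}\pi_e\varepsilon_e .$$

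A walk from $v\in D$ that does not end in $g(v)$ must use a bad edge. Decomposing according to the first such edge gives $\varepsilon_v\le B\le\beta$.

We can therefore choose $0<\delta\le1/|D|$ and $\rho>0$ such that, whenever $\|\pi-\pi^*\|\le\rho$ in the Euclidean norm,

$$I_v(g(v))\ge I_v(b)+\delta\quad(b\ne g(v)),\qquad R_v\ge\delta\tag{7}$$

for all $v\in D$. Put $y_v=H_v/(\lambda s)$ and

$$Y=\frac{\|\pi-\pi^*\|^2}{\rho^2}+C_1\beta+\frac4{\delta^2}\sum_{v\in D}(\delta-y_v)_+^2+\frac{C_2}{s},\tag{8}$$

where $C_1\ge12/\delta^2$ and $C_2$ will be fixed below.

*Drift of $Y$.* Suppose that $Y<1$, and that $\lambda s$ is at least the largest out-degree in $D$. Then Eq. (7) holds, $\beta\le\delta^2/12$ and $\delta/2<y_v\le2$. In particular $1/(3s)\le\kappa_v\le2/(\delta s)$.

For a bad edge $e$ leaving $v$ we have $G_e\le I_v(g(v))-\delta\varepsilon_e$, whereas $R_v\ge I_v(g(v))-B$. Hence

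$$\mathbb E\,\Delta\beta\le-\frac{\delta B}{3s}+\frac{2\beta B}{\delta s}\le-\frac{\delta B}{6s}.$$

By Eq. (4), the squared increment of the transition vector at $v$ is at most $2\kappa_v^2$. Together with Eq. (6), this gives

$$\mathbb E\,\Delta\|\pi-\pi^*\|^2\le\frac{8|D|B}{\delta s}+\frac{8|D|}{\delta^2s^2}.$$

Next, $\Delta y_v=(\xi_v-y_v)/(s+1)$ has modulus at most $2/s$, and has nonnegative mean when $y_v<\delta$. Thus

$$\mathbb E\,\Delta(\delta-y_v)_+^2\le 4/s^2.$$

Finally, $\Delta(1/s)\le-1/(2s^2)$. Choose $C_1$ so that also $C_1\delta/6\ge1+8|D|/(\delta\rho^2)$, and take $C_2=16|D|(\rho^{-2}+2)/\delta^2$. Adding the estimates yields

$$\mathbb E\,\Delta Y\le-B/s.\tag{9}$$

None of the constants $\delta,\rho,C_1,C_2$ depends on $\lambda$.

Stopped on first reaching 1 or more, $Y$ is thus a nonnegative supermartingale. On the event that it never stops, Eq. (9) gives $\sum B/s<\infty$ almost surely, and so $\liminf B=0$. Since $\varepsilon_v\le B$, Theorem 1(a) implies $g_\infty=g$ on $D$.

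*Reaching $Y<1$.* Sample $N$ walks from each clip of $D$ according to $\pi^*$, and arrange them in a list of length $S=N|D|$. By the law of large numbers, for large $N$ we can fix a list whose transition frequencies at all clips are as close to $\pi^*$ as we wish.

Every listed walk can occur and be rewarded. Indeed, $I_v(g(v))>0$ under $\pi^*$ implies $w(u,g(v))>0$ for some $u\le v$, and hence $w(v,g(v))>0$. If the first $S$ steps in $D$ are the listed walks, all rewarded, then $y_v\ge1/|D|\ge\delta$ for every $v\in D$. For large $N$, the quantity $Y$ then takes a deterministic value $Y_S\le1/2$, and $\lambda S$ exceeds every out-degree.

Let $q_j>0$ be the probability that step $j$ in $D$ is the $j$th listed walk and is rewarded, given that this was so for all earlier steps. It depends only on the data named in the lemma. Define $Z$ as follows.

- For $s\le S$, put $Z=(1-Y_S)\,q_{s+1}\cdots q_S$ as long as the list has been followed. After any deviation, put $Z=0$ forever.
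- If the list is completed, continue with $Z=1-Y$ until $Y\ge1$, and put $Z=0$ from then on.

This process is a martingale in the first phase and, by Eq. (9), a submartingale in the second. It has all the stated properties. ∎

Taking $D=V$ gives $\mathbb P(g_\infty=g)\ge\mathbb E\lim Z^t\ge Z^0>0$. This completes the proof of Theorem 1.

For large rewards, such as those used in Ref. [2], the probability of lock-in can be substantial.

**Proposition 1.** *In the simple example with $1/3<p_2<1/2$,*

$$\liminf_{\lambda\to\infty}\ \mathbb P\big(g_\infty(o)\text{ is false}\big)\ \ge\ \frac{5p_2(5+p_2)}{36(1+p_2)}.$$

*For $p_2=0.4$ this bound equals $3/14$.*

*Proof.* As $\lambda\to\infty$, the law of any fixed number of steps converges to that of a process in which each clip uses its first rewarded edge forever. Initially, the rewarded walks $u_a\to a$, $u_a\to o\to a$ and $o\to a$ have probabilities in the ratio $2p_a:p_a:3p_a$. These six weights sum to 6.

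The walk $u_2\to o\to2$ leads to the routing (3) with certainty. The walk $o\to2$ does so with probability $1/2$, since the edges from $u_2$ to $o$ and to 2 are then equally likely to be rewarded first. Together they contribute the weight $5p_2/2$. The walk $u_1\to1$, of weight $2p_1$, leaves the outcome open. After it, the walks that can decide the outcome have total weight $6p_2+3p_1=3+3p_2$. The routing (3) is therefore reached with probability

$$\frac{5p_2}{12}+\frac{p_1}{3}\cdot\frac{5p_2}{6(1+p_2)}=\frac{5p_2(5+p_2)}{36(1+p_2)}.$$

Use Eq. (8) with $D=V$ and with $\pi^*$ given by (3). On the event just described, the fraction of steps in which $v$ is rewarded tends to $R_v\ge\delta$. Hence the value of $Y$ at time $S$ tends to zero when first $\lambda\to\infty$ and then $S\to\infty$. By Eq. (9), lock-in from time $S$ has conditional probability at least $1-Y$. ∎

#### Explicit criteria

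Call a tie-free task *safe* if $g_\infty=g^*$ almost surely, and *unsafe* otherwise. Safety can be decided one clip at a time. Define

$$J_{v,a}(b)=w(v,b)+\sum_{u<v:\ g^*(u)=a}w(u,b).$$

**Corollary 1.** *A tie-free task is unsafe if and only if, for some clip $v$ and some $a\ne g^*(v)$, we have $J_{v,a}(a)>J_{v,a}(b)$ for all $b\ne a$.*

*Proof.* Given such $v$ and $a$, route every $u<v$ with $g^*(u)=a$ to $v$, and route $v$ to $a$. Route every other clip directly to its best action. The traffic at $v$ is $J_{v,a}$, and that at any other clip $u$ is $w(u,\cdot)$. This confirms a rule book with a false rule.

Conversely, suppose that a routing confirms $g\neq g^*$. Let $v$ be a minimal clip with $a=g(v)\ne g^*(v)$. Then

$$I_v=w(v,\cdot)+\sum_{u<v}\theta_u\,w(u,\cdot),$$

where $\theta_u$ is the probability that a walk from $u$ visits $v$. If $\theta_u>0$, then $g^*(u)=g(u)=a$. Raising $\theta_u$ to 1 for all $u<v$ with $g^*(u)=a$ can only increase the margins of $a$, and it turns $I_v$ into $J_{v,a}$. ∎

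For two actions, all possible outcomes can be described without reference to routings. Let $\sigma_v$ be $w(v,g(v))$ minus the entry probability $w(v,b)$ of the other action.

**Corollary 2.** *In a tie-free task with $n=2$, a rule book $g$ arises with positive probability if and only if $\sum_{v\in U}\sigma_v>0$ for each action $a$ and each nonempty $U\subseteq g^{-1}(a)$ that is down-closed within $g^{-1}(a)$.*

*Proof.* For a confirming routing, summing Eq. (2) over $U$ gives

$$\sum_{v\in U}\sigma_v=\sum_{u\in U}M_u\Big(1-\sum_{v\in U}\pi_{uv}\Big).$$

All terms on the right are nonnegative, and a maximal element of $U$ contributes a positive one.

For the converse we use the supply–demand theorem [13]. It states that in a finite bipartite graph all demands can be met from the supplies, provided that no set of vertices demands more than its neighbors supply.

Work within $g^{-1}(a)$. Choose $\eta>0$ so small that $\sigma_v-\eta$ has nonnegative sum on every down-closed subset. Regard its positive values as supplies and its negative values as demands, and let $u$ serve $v$ when $u<v$. For any set of demanding clips, the sum over its down-closure is nonnegative, which verifies the hypothesis. Let $F_{uv}$ be the resulting shipments. Put $\pi_{uv}=F_{uv}/\sigma_u$ for supplying clips $u$, and send all remaining probability to $a$. By Eq. (2), every margin is at least $\eta$. ∎

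Thus a false rule is possible exactly when the more specific rules with the same action have enough surplus to cover its deficit.

#### More than two categories

By an *irrelevant* category we mean an added finite category of full support that is independent of the others and does not affect the correct action. Adding one preserves the absence of ties and leaves $\mathcal W^*$ unchanged.

Consider the neverending-color scenario with arrow probabilities $p_1>p_2\ge\dots\ge p_n>0$ and $K-2$ irrelevant categories. A clip that shows an arrow receives traffic for one action only, and cannot become false.

Let $v$ be a clip without an arrow, with $l$ wildcards among the irrelevant categories, and let $a\neq1$. Each percept that matches $v$ and shows the arrow $a$ also matches exactly $2^l$ arrow clips below $v$. Hence $J_{v,a}(a):J_{v,a}(b)=(1+2^l)p_a:p_b$ for $b\neq a$. By Corollary 1, the scenario is unsafe exactly when

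$$\big(1+2^{K-2}\big)\,p_2>p_1.\tag{10}$$

Irrelevant categories therefore enlarge the unsafe range exponentially.

The same happens in any tie-free task with nonconstant $f$. Choose a string $x$ for which $a=f(x)$ is not the best action at the full wildcard clip, and add $k$ irrelevant categories. At the new full wildcard clip $v$ we have, for all $b\neq a$,

$$J_{v,a}(a)-J_{v,a}(b)\ge2^{-d-k}\big(p_a-p_b+2^k\mu(x)\big).$$

The enlarged task is thus unsafe as soon as $2^k\mu(x)\ge1$.

One more irrelevant category turns this possibility into the typical outcome.

**Theorem 2.** *Fix an unsafe tie-free task and $\lambda>0$. There is $c>0$ such that, for every $m\geq2$, the task with an added irrelevant category of $m$ equiprobable values satisfies*

$$\mathbb P\big(\mathcal W^\infty\le\mathcal W^*-c\big)\ge1-e^{-cm}.$$

*Proof.* In the original task, let $\pi^*$ confirm some $g\ne g^*$, and let

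$$\ell=\mathcal W^*-\sum_vw(v,g(v))>0.$$

In the enlarged task, the sets $D_j=\{(v,j):v\in V\}$, for $j=1,\dots,m$, are disjoint and down-closed. Their entry probabilities are $w(v,a)/(2m)$, and the pattern of edges leaving them does not depend on $j$ or $m$. Lemma 2 gives submartingales $Z_1,\dots,Z_m$ with a common initial value $\zeta>0$ that is independent of $m$.

At most one of them changes in any step. Therefore $\prod_j(1-Z_j/2)$ is a supermartingale. Let $L$ be the number of sets $D_j$ on which $g_\infty$ is a copy of $g$. The limit of the product is at least $2^{-L}$, so

$$\mathbb E\,2^{-L}\le(1-\zeta/2)^m\le e^{-\zeta m/2}.$$

Markov's inequality gives $\mathbb P(L\le\zeta m/2)\le e^{-(1-\ln2)\zeta m/2}$. Each of the $L$ copies lowers the performance by $\ell/(2m)$, and no clip can do better than its true rule. We may thus take $c=\min\{\zeta\ell/4,\ (1-\ln2)\zeta/2\}$. ∎

In particular, Theorem 2 applies to the scenario of Ref. [2] with the categories direction, color and shape, when $p_2<p_1<2p_2$ and there are many equally likely shapes. With overwhelming probability, the agent then permanently associates a positive fraction of the shapes with a wrong direction.

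#### The worst case

By Theorem 1(c), the wildcard network ends with performance at least $1/n$. No better guarantee is possible, even for tasks that the network could solve almost perfectly.

**Theorem 3.** *For every $n\ge2$ and $\epsilon>0$ there is a tie-free task, with binary categories apart from the color, such that $\mathcal W^*>1-\epsilon$ and, for every $\lambda>0$,*

$$\mathbb P\big(\mathcal W^\infty<1/n+\epsilon\big)>0.$$

*The number of categories can be taken arbitrarily large, so the same statement holds for the overall success probability $\mathcal E$.*

*Proof.* The agent sees $d$ warning lights and must respond to the number that are on. Put $k_a=(n-a)k$. Choose positive probabilities $p_a$ such that $p_1$ is strictly the largest and $p_1<1/n+\epsilon/2$. With probability $p_a$ the correct action is $a$, and $x$ is uniform among the binary strings with exactly $k_a$ ones. We restore full support at the end.

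A clip has *type* $(i,j)$ if it shows $i$ ones and $j$ zeros. Given $a$, the two numbers in the type of the entry clip are independent, with laws $\mathrm{Bin}(k_a,1/2)$ and $\mathrm{Bin}(d-k_a,1/2)$. Consider the rule book that chooses the $a$ for which $k_a/2$ is nearest to $i$. By Chebyshev's inequality it errs with probability at most $4n/k$. Fixing $k>4n/\epsilon$ gives $\mathcal W^*>1-\epsilon$ for every $d\geq k_1$.

Let $T$ be the set of clips with $i\le k_1$ and $|j-d/2|\le d^{2/3}$. For large $d$, the walk enters in $T$ with probability greater than $1-\epsilon/2$. Write $b_N(j)=2^{-N}\binom Nj$. Since $b_{N-1}(j)/b_N(j)=2(N-j)/N$, the ratios $b_{d-k_1}(j)/b_{d-k_a}(j)$ tend to 1 as $d\to\infty$, uniformly on $T$. For large $d$ we therefore have, throughout $T$,

$$p_1b_{d-k_1}(j)>p_ab_{d-k_a}(j)\qquad(a\ne1).\tag{11}$$

Route the clips of $T$ as follows. If a clip shows a one, replace a uniformly chosen one by $\#$. Otherwise go to action 1. These walks stay in $T$ until they end. Clips outside $T$ will be routed directly to actions.

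The total traffic for action $a$ through the clips of a type $(i,j)$ in $T$ is then

$$p_a\,b_{d-k_a}(j)\ \mathbb P\big(\mathrm{Bin}(k_a,1/2)\ge i\big).$$

By symmetry it is shared equally among these clips. The last factor is positive for $a=1$, and is no larger for any other $a$. By Eq. (11), action 1 has strictly the largest traffic at every clip of $T$.

Now extend $f$ arbitrarily to all strings, and perturb $\mu$ slightly so that it has full support and no ties. The finitely many strict inequalities above persist. Put $g=1$ on $T$ and $g=g^*$ elsewhere, and route each clip $v\notin T$ directly to $g^*(v)$. Such a clip receives no traffic from other clips, so the routing confirms $g$. By Theorem 1(b), $g$ arises with positive probability. Its performance is at most the probability that action 1 is correct plus the probability of entering outside $T$. This sum is less than $1/n+\epsilon$. ∎

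#### A learning rule without false generalizations

The traffic that a clip receives from other clips is the only source of the problem, and it can be excluded from learning without changing the network.

**Proposition 2.** *Suppose that, among the edges leaving wildcard clips, only the one taken from the entry clip is rewarded. Then in every tie-free task, and for every $\lambda>0$, we have $Q_v^t(g^*(v))\to1$ for all $v$ almost surely. In particular $\mathcal W^t\to\mathcal W^*$.*

*Proof.* Eqs. (4)–(6) and Lemma 1 hold with $w(v,\cdot)$ in place of $I_v$ in the definitions of $G_e$ and $R_v$. The second case in the proof of Theorem 1(a) then applies to every clip, and the rest of that proof is unchanged. ∎

## Discussion

The edges between wildcard clips allow a specific rule to hand its cases to a more general one. We have shown that they also allow the agent to select the evidence on which its general rules are trained. In tie-free tasks the agent always arrives at a definite rule book, but this can be any rule book that some routing confirms. The set of possible outcomes does not depend on the size of the reward.

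These findings are consistent with the asymptotic formulas of Ref. [2]. With equally frequent arrows, all actions are equally good at a clip without an arrow, so no rule there can be false. An arbitrarily small bias toward one arrow changes this, as Eq. (10) shows.

The assumption that all clips are present from the start is not needed for Theorem 1, its corollaries, or Theorem 3. Under the clip-creation rule of Ref. [2], the network is complete once every string has been shown twice, which happens after an almost surely finite time. The proofs of convergence and necessity work from whatever weights are present then. For sufficiency, note that with positive probability no edge leaving a wildcard clip has been rewarded by that time. Proposition 1 and Theorem 2 are proved only for the complete initial network.

Our analysis does not cover tasks with ties, damping, the softmax rule, or majority voting during learning. It also leaves a quantitative gap. The loss in Theorem 2 is typical but may be small, whereas the loss in Theorem 3 is essentially total but may be very unlikely. How large a loss can occur with probability close to one remains open.
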